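# The number of turnover equilibria in two-population games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many steady states the replicator equation with player turnover can have when two populations play a bimatrix game. For any positive turnover rates and any priors of full support, we show that the largest number of linearly stable equilibria of an $n\times n$ game is of order $4^n/\sqrt n$. Without turnover at most $n$ states are stable, and a nondegenerate game has only $O(2.6^n)$ Nash equilibria in total. The order $4^n/\sqrt n$ is attained even by games that are solvable by iterated strict dominance. Our examples use payoffs of widely different magnitudes. For two actions per population, we show that the largest number of equilibria is exactly three.

## I. Introduction

When experienced players keep leaving a game and are replaced by newcomers, adaptation need not end at a Nash equilibrium. Juul, Kianercy, Bernhardsson and Pigolotti [1] described this situation by

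$$\dot x_i=x_i(\pi_i-\bar\pi)+\chi(x_i^0-x_i).\tag{1}$$

Here $x_i$ and $\pi_i$ are the frequency and payoff of strategy $i$, $\bar\pi$ is the mean payoff, $\chi$ is the turnover rate, and $x^0$ is the prior of the newcomers. They called the steady states *turnover equilibria*. For two populations with two actions each, they identified a class of games with one equilibrium. In the remaining class they found an example with three, and their argument left any odd number possible. This raises the question of how many equilibria turnover can sustain, and how many of them can be stable.

Without turnover, the possibilities are limited. The asymptotically stable states of the two-population replicator equation are the strict Nash equilibria [2], so an $n\times n$ game has at most $n$ of them. A nondegenerate $n\times n$ game has $O((3\sqrt3/2)^n/\sqrt n)$ Nash equilibria, where $3\sqrt3/2\approx2.598$ [3,4]. Von Stengel's games have on the order of $(1+\sqrt2)^n/\sqrt n$ [4]. The exact maxima for $n=4$ and $n=5$ are 15 and 31 [3,5,6].

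With turnover, less is known. Bauer, Broom and Alonso [7] studied the same equations as a model of mutation. They proved that the equilibrium is unique at high rates, and that regular Nash equilibria persist at low rates. Applied to von Stengel's games, persistence gives the best earlier lower bound that we know of. Duong and Han [8] counted equilibria of a related mutation model with two strategies, and observed that mutation tends to increase the average number of internal equilibria.

In this paper, we determine the largest number of stable turnover equilibria of an $n\times n$ game up to a constant factor. It is exponentially larger than the largest number of Nash equilibria of a nondegenerate game. Section II fixes the setting, and Section III completes the count for two actions. Section IV states the general bounds and constructs the examples. Section V shows that the same growth occurs in games with a single Nash equilibrium. The longer derivations are in the appendices.

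## II. Model

Let population one have $m$ strategies with frequencies $x_i$, and population two have $n$ strategies with frequencies $y_j$. The payoffs are $\pi^x=Ay$ and $\pi^y=Bx$, with means $\bar\pi^x=x\cdot Ay$ and $\bar\pi^y=y\cdot Bx$. We describe turnover by the *inflows* $r_i=\chi_xx_i^0$ and $s_j=\chi_yy_j^0$. Equation (1) becomes

$$\dot x_i=x_i(\pi_i^x-\bar\pi^x-\chi_x)+r_i,\qquad \dot y_j=y_j(\pi_j^y-\bar\pi^y-\chi_y)+s_j,\tag{2}$$

with $\chi_x=\sum_i r_i$ and $\chi_y=\sum_j s_j$. Throughout, all inflows are positive. This means that both turnover rates are positive and both priors have full support. The flow then points into the product of the two simplices, and every equilibrium is interior.

We call an equilibrium *regular* if the Jacobian of Eq. (2), on the product of the simplices, is nonsingular. We call it *stable* if all eigenvalues of this Jacobian have negative real part. Equilibria of either kind persist under $C^1$-small changes of the vector field. Hence every lower bound below holds on an open set of games.

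For given inflows, let $T(m,n)$ be the largest number of regular equilibria over all payoff matrices $A,B$. Let $S(m,n)$ be the largest number of stable ones. All our bounds hold for every choice of positive inflows, so we omit these from the notation.

## III. Two-action games

We first show that *a $2\times2$ game has at most three turnover equilibria*, regular or not. The equilibrium conditions are [1]

$$\alpha y+a_{12}-a_{22}=\chi_xf_{x^0}(x),\qquad \beta x+b_{12}-b_{22}=\chi_yf_{y^0}(y).\tag{3}$$

Here $x,y,x^0,y^0$ refer to the first strategies, $\alpha=a_{11}+a_{22}-a_{12}-a_{21}$, and $\beta$ is defined likewise from $B$. The function $f_a(t)=(1-a)/(1-t)-a/t$ is an increasing diffeomorphism from $(0,1)$ onto $\mathbb R$.

Solve the second equation for $y$, insert the result in the first, and invert $f_{x^0}$. This gives a fixed-point equation $x=\Phi(x)$. If $\alpha\beta\le0$, then $\Phi$ is nonincreasing and the fixed point is unique.

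If $\alpha\beta>0$, then $\Phi'>0$, and we use the Schwarzian derivative $\mathcal Sf=f'''/f'-\frac32(f''/f')^2$, a standard tool for interval maps [9]. Differentiation gives

$$\mathcal Sf_a(t)=\frac{6a(1-a)}{[(t-a)^2+a(1-a)]^2}>0.\tag{4}$$

By the chain rule $\mathcal S(f\circ g)=(\mathcal Sf\circ g)\,g'^2+\mathcal Sg$, the inverse of $f_a$ has negative Schwarzian. So does $\Phi$, which is composed of two such inverses and two affine maps. Since $\mathcal S\Phi=-2\sqrt{\Phi'}\,(1/\sqrt{\Phi'})''$, the function $1/\sqrt{\Phi'}$ is strictly convex. Thus $\Phi'=1$ at no more than two points, and Rolle's theorem allows at most three fixed points.

The coordination game of Ref. [1] is therefore extremal. Section IV B shows that three is attained for all positive inflows.

## IV. Many-action games

Our main results are the following bounds, valid for all positive inflows:

$$\binom{m+n-2}{m-1}\le T(m,n)\le\binom{m+n}{m}-1\qquad(m,n\ge2),\tag{5}$$

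$$\frac12\binom{m+n-4}{m-1}\le S(m,n)\le\frac12\binom{m+n}{m}\qquad(m,n\ge3).\tag{6}$$

In particular, *both $T(n,n)$ and $S(n,n)$ are $\Theta(4^n/\sqrt n)$*. The upper bounds are derived in Appendix A, which also shows that $T(m,n)$ is odd. For the lower bounds, we reduce the problem to a simpler system and then give two families of examples.

### A. Rare strategies

Put $d=m-1$ and $N=m+n-2$. Consider

$$\begin{aligned}\dot u_i&=\gamma_i\,[1-u_i\,g_i(v)],&& i=1,\dots,d,\\ \dot v_k&=\gamma_k\,[1-v_k\,\ell_k(u)],&& k=d+1,\dots,N,\end{aligned}\tag{7}$$

where $g_i$ and $\ell_k$ are arbitrary affine functions and the rates $\gamma_1,\dots,\gamma_N$ are positive. We claim that *any finite set of regular positive equilibria of Eq. (7) gives equally many regular turnover equilibria of some $m\times n$ game, with stable ones remaining stable*. The inflows may be prescribed.

Label the strategies of population one by $0,1,\dots,d$, and those of population two by $0,d+1,\dots,N$. For small $\epsilon>0$, introduce coordinates by

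$$x_i=\epsilon r_iu_i/\gamma_i,\qquad y_k=\epsilon s_kv_k/\gamma_k\qquad(i,k\ne0),\tag{8}$$

with $x_0$ and $y_0$ given by normalization. Choose the payoffs

$$\pi^x_0=\pi^y_0=0,\qquad \pi_i^x=-\gamma_i\,g_i(v)/\epsilon,\qquad \pi_k^y=-\gamma_k\,\ell_k(u)/\epsilon.\tag{9}$$

An affine function on a simplex is the restriction of a linear one, so Eq. (9) defines a bimatrix game.

In these coordinates the mean payoff $\bar\pi^x=-\sum_{i\ge1} r_iu_ig_i(v)$ does not depend on $\epsilon$. Equation (2) reads

$$\epsilon\dot u_i=\gamma_i[1-u_ig_i(v)]-\epsilon u_i(\bar\pi^x+\chi_x),$$

and similarly for $v_k$. After rescaling time, this system converges to Eq. (7) in $C^1$ on compact sets as $\epsilon\to0$. The equilibria therefore persist. For small $\epsilon$ they have $x_0,y_0>0$, which proves the claim.

### B. Factorization games

Polynomial factorization is a known source of systems with many real solutions [10]. It fits the form of Eq. (7), and all the solutions can be made positive.

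Let $W(t)=(t+1)(t+2)\cdots(t+N)$. Let $P$ be the monic polynomial of degree $d$ with $P(i)=u_i$ for $1\le i\le d$. Let $Q$ be the monic polynomial of degree $N-d$ with $Q(k)=v_k$ for $d<k\le N$. By Lagrange interpolation, the functions

$$g_i(v)=Q(i)/W(i),\qquad \ell_k(u)=P(k)/W(k)$$

are affine.

With this choice, an equilibrium of Eq. (7) is a point where $PQ-W$ vanishes at $1,\dots,N$. This polynomial has degree less than $N$, so the condition is $PQ=W$. There are $\binom Nd$ solutions, one for each way of assigning $d$ of the linear factors to $P$. All have positive $u$ and $v$.

A vector in the kernel of the Jacobian gives polynomials $\delta P,\delta Q$ of degrees less than $d$ and $N-d$. The polynomial $Q\,\delta P+P\,\delta Q$ vanishes at $1,\dots,N$, and hence identically. Since $P$ and $Q$ are coprime, $P$ divides $\delta P$, so $\delta P=\delta Q=0$. Every solution is thus regular, and the lower bound in Eq. (5) follows.

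For $m=n$ this lower bound is even while $T$ is odd, so we gain one more equilibrium. For $n=2,3,4,5$ we obtain at least $3,7,21,71$ turnover equilibria. The corresponding maxima for Nash equilibria of nondegenerate games are $3,7,15,31$ [6].

### C. Cascade games

Stability requires a different construction. We use coefficients that are widely separated powers of a large number $R$, in the spirit of Viro's method [11]. Assume $d\ge2$ and $N\ge d+2$.

Introduce variables $p_1,\dots,p_d$, set $p_0=1$, and define

$$\ell_k=\sum_{j=0}^{\min(k,d)}R^{4jk}p_j,\qquad k=1,\dots,N.\tag{10}$$

Put $u_k=\ell_k$ for $k\le d$. The affine map $p\mapsto u$ is lower triangular with positive diagonal. Thus $\ell_{d+1},\dots,\ell_N$ are affine functions of $u$, and we use them in Eq. (7).

To define the $g_i$, set, for $1\le i\le d$,

$$\eta_{ik}=\begin{cases}3,&k-i\text{ odd},\\1,&k-i\text{ even},\end{cases}\qquad c_{i1}=0,\qquad c_{ik}=c_{i,k-1}+4(i-1)+\eta_{ik},\tag{11}$$

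and form the alternating sums

$$E_i=\sum_{k=i+1}^{N}(-1)^{k-i-1}\frac{R^{c_{ik}}}{\ell_k}.\tag{12}$$

With a sign $\sigma=\pm1$ to be chosen later, we shift these sums cyclically:

$$G_1=\sigma E_d+\frac1{\ell_1},\qquad G_{i+1}=E_i\quad(1\le i<d).\tag{13}$$

Each $G_i$ is a linear combination of the $1/\ell_k$ with $k\ge i$, in which $1/\ell_i$ has a positive coefficient. The coefficients of $1/\ell_1,\dots,1/\ell_d$ therefore form an upper triangular matrix $\Gamma$ with positive diagonal. The vector $F=\Gamma^{-1}G$ has components

$$F_i=\frac1{u_i}-g_i\Big(\frac1{\ell_{d+1}},\dots,\frac1{\ell_N}\Big),\tag{14}$$

which defines linear functions $g_i$. Every zero of $G$ at which all $\ell_k$ are positive gives a positive equilibrium of Eq. (7), with $v_k=1/\ell_k$.

The idea behind the shift is as follows. The sum $E_i$ oscillates as a function of $p_{i-1}/p_i$. If it drove $p_i$, one would expect to lose every second zero to instability, and this loss would be repeated for each $i$. Instead, $E_i$ drives the next variable $p_{i+1}$. Its dependence on that variable is weak, and the checkerboard pattern $\eta_{ik}$ makes this dependence restoring at all the zeros we use. Only the last sum, which closes the loop, costs a factor of two.

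Precisely, we prove two statements for sufficiently large $R$:

1. For either $\sigma$, each $d$-element subset of $\{3,\dots,N\}$ gives a different regular positive equilibrium of Eq. (7) (Appendix B).
2. For a suitable $\sigma$ and a single choice of the rates $\gamma_k$, at least half of these equilibria are stable (Appendix C).

By Section IV A, we obtain $S(m,n)\ge\frac12\binom{N-2}{d}$. This is the lower bound in Eq. (6).

## V. Dominance-solvable games

A large number of stable turnover equilibria does not require a large number of Nash equilibria. *For $m,n\ge4$ and any positive inflows, there is an $m\times n$ game that is solved by three rounds of elimination of strictly dominated strategies and has at least*

$$\frac12\binom{m+n-6}{m-2}\tag{15}$$

*stable turnover equilibria.* For $m=n$ this is again of order $4^n/\sqrt n$. Without turnover, every interior trajectory of such a game converges to its unique Nash equilibrium [12].

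We now number the strategies from 1. Apply Eq. (6) to obtain an $(m-1)\times(n-1)$ game with at least the number (15) of stable equilibria, for the inflows $(r_1,\dots,r_{m-1})$ and $(s_1+s_n,s_2,\dots,s_{n-1})$. We add one strategy to each population.

First, give population two a strategy $n$ that copies its strategy 1 in both payoff matrices. Split the inflow between them as $s_1$ and $s_n$. With $y_1+y_n$ treated as one variable, the old equations still hold. The remaining variable $\zeta=y_1/s_1-y_n/s_n$ obeys

$$\dot\zeta=(\pi_1^y-\bar\pi^y-\chi_y)\,\zeta .$$

At an old equilibrium, the coefficient equals $-(s_1+s_n)/(y_1+y_n)<0$. Each stable equilibrium thus remains stable, with $\zeta=0$. Now raise all payoffs of strategy $n$ by a positive constant, small enough that these equilibria persist. Choose $\nu>0$ smaller than the value of $y_1$ at each of them, so that $h(y)=y_1/\nu-1$ is positive there.

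Second, give population one a strategy $m$ with inflow $r_m$ and payoff $\pi_m^x=-h(y)/\epsilon$, for a new small parameter $\epsilon$. Against this strategy, population two earns 1 with strategy $n$ and 0 with all others.

In population two, strategy $n$ strictly dominates strategy 1. Once the latter is removed, strategy $m$ of population one always earns $1/\epsilon$, and is strictly dominant for small $\epsilon$. Against $m$, the unique best reply is $n$. So the game is solved in three rounds.

It remains to check that the stable equilibria survive the second addition. Write $x_m=\epsilon\omega$ and $Z=(x_2,\dots,x_{m-1},y_2,\dots,y_n)$. Then $\bar\pi^x=\sum_{i<m}x_i\pi_i^x-\omega h$, and Eq. (2) takes the form

$$\dot Z=\Psi(Z,\omega,\epsilon),\qquad \epsilon\dot\omega=r_m-\omega h-\epsilon\omega(\bar\pi^x+\chi_x).\tag{16}$$

Both right-hand sides are polynomial in $Z,\omega,\epsilon$. At $\epsilon=0$, the second vanishes for $\omega=r_m/h>0$, and its derivative in $\omega$ is $-h<0$. Substituting this value into the first replaces $\chi_x$ by $\chi_x-r_m$, which gives exactly the system before strategy $m$ was added.

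The implicit function theorem now continues each stable equilibrium to small $\epsilon>0$. The characteristic polynomial of its Jacobian, multiplied by $\epsilon$, converges to a nonzero multiple of the old characteristic polynomial, by the Schur complement formula. So all eigenvalues but one converge to the old ones. By the trace, the last is $-h/\epsilon+O(1)$. The equilibria are stable, which proves the bound (15).

## VI. Discussion and conclusion

We have shown that the three equilibria found in Ref. [1] are the most a two-action game can have. With $n$ actions per population, the largest number of stable equilibria is of order $4^n/\sqrt n$, even among dominance-solvable games. Thus no bound on the number of turnover equilibria in terms of the number of Nash equilibria alone is possible.

The results have a static interpretation. Turnover equilibria are the Nash equilibria of the game in which $\sum_i r_i\ln x_i$ and $\sum_j s_j\ln y_j$ are added to the two payoffs. Indeed, the first-order conditions of this concave game are the equal-payoff conditions of Appendix A. Harsanyi [13] used such logarithmic games to prove that the number of Nash equilibria is generically odd. Equation (5) shows that they can have exponentially more regular equilibria than any nondegenerate bimatrix game of the same size.

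The upper bound $\binom{m+n}{m}-1$ equals the number of pairs of nonempty supports of equal size. For Nash equilibria this count is far too large, because the best-response polytopes have too few vertices [3,4]. With turnover, it has the right order for square games. This resembles the theorem of McKelvey and McLennan [14] that an algebraic root count is attained by the totally mixed equilibria of games with many players.

Several questions remain open. As $m=n\to\infty$, the two sides of Eq. (5) differ by a factor tending to 4, and those of Eq. (6) by a factor tending to 16. Our payoffs span many orders of magnitude, so turnover is weak compared with the largest of them. We have not estimated the basins of attraction, and our results do not describe typical games.

## Appendix A: Upper bounds on the number of equilibria

Regard $(x,\mu)$ and $(y,\lambda)$ as homogeneous coordinates on the complex projective spaces $\mathbb P^m$ and $\mathbb P^n$. With $X=\sum_ix_i$ and $Y=\sum_jy_j$, consider

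$$x_i[\lambda-(Ay)_i]=r_iXY,\qquad y_j[\mu-(Bx)_j]=s_jXY.\tag{A1}$$

The multihomogeneous Bézout theorem [15] states that $m+n$ bilinear equations on $\mathbb P^m\times\mathbb P^n$ have at most $\binom{m+n}{m}$ isolated solutions.

In the chart $X=Y=1$, summing each group of equations gives $\lambda=\bar\pi^x+\chi_x$ and $\mu=\bar\pi^y+\chi_y$. Eliminating $\lambda$ and $\mu$ leaves the equilibrium conditions of Eq. (2). Every regular equilibrium is therefore an isolated complex solution of Eq. (A1).

There is a further solution outside this chart, at $x=0$, $y=0$, $\lambda=\mu=1$. It is isolated, because in the chart $\lambda=\mu=1$ the linear parts of the equations are $x_i$ and $y_j$. This proves the upper bound in Eq. (5).

To count stable equilibria, we use the effective payoffs of Ref. [1]. Up to a common constant, these are $\tilde\pi_i^x=\pi_i^x+r_i/x_i$. Put $\Delta_i=\tilde\pi_i^x-\tilde\pi_1^x$. For $i\ge2$,

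$$\dot x_i=\sum_{k\ge2}(x_i\delta_{ik}-x_ix_k)\,\Delta_k.\tag{A2}$$

The matrix in Eq. (A2) is positive definite in the interior, and the same holds for population two. So the equilibria are the zeros of the map formed by all the effective payoff differences, and regular equilibria are its regular zeros.

Adding constants to the rows of $A$ and $B$ shifts this map by an arbitrary vector. By Sard's theorem, an arbitrarily small shift makes all equilibria regular. Such a shift preserves the regular and stable equilibria already present.

Scaling the payoffs to zero creates no zeros on the boundary, and leaves a linear field pointing to the priors. By homotopy invariance of the degree, the signs of $\det(-J)$ therefore sum to 1 over the equilibria, where $J$ is the Jacobian. Their number $L$ is odd, and $(L+1)/2$ of them have positive sign. Stable equilibria have positive sign. Hence $T$ is odd and $S\le(T+1)/2$, which gives the upper bound in Eq. (6).

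## Appendix B: Equilibria of the cascade games

Fix $K=\{k_1<\dots<k_d\}\subseteq\{3,\dots,N\}$, and note that $k_i\ge i+2$. Let $j(k)$ be the number of elements of $K$ not exceeding $k$. Rescale the variables by

$$\theta_i=4k_i-\eta_{ik_i},\qquad p_j=z_jR^{-\theta_1-\dots-\theta_j},\qquad z_0=1.\tag{B1}$$

In passing from term $j-1$ to term $j$ of Eq. (10), the exponent of $R$ changes by $4k-\theta_j$. This is at least 1 if $k_j\le k$, and at most $-1$ otherwise. The dominant term is thus the one with $j=j(k)$, which is present because $j(k)\le\min(k,d)$. Hence

$$\ell_k=R^{w_k}\,[z_{j(k)}+O(1/R)],\qquad w_k=\sum_{i\le j(k)}(4k-\theta_i),\tag{B2}$$

where the error is uniform in $C^1$ for $z\in[\frac12,2]^d$. In particular, all $\ell_k$ are positive there for large $R$. Writing $j=j(k)$, we have

$$w_k-w_{k-1}=\begin{cases}4j,&k\notin K,\\4(j-1)+\eta_{jk},&k=k_j.\end{cases}\tag{B3}$$

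Term $k$ of $E_i$ has exponent $\phi_i(k)=c_{ik}-w_k$. Equations (11) and (B3) give

$$\phi_i(k)-\phi_i(k-1)=\begin{cases}4(i-1-j)+\eta_{ik},&k\notin K,\\4(i-j)+\eta_{ik}-\eta_{jk},&k=k_j.\end{cases}\tag{B4}$$

Since each $\eta$ is 1 or 3, this is positive for $k<k_i$, zero for $k=k_i$, and negative for $k>k_i$. So $\phi_i$ is maximal on $\{1,\dots,N\}$ exactly at $k_i-1$ and $k_i$. Both terms occur in Eq. (12), because $k_i-1\ge i+1$. As $R\to\infty$,

$$R^{-\phi_i(k_i)}E_i\longrightarrow(-1)^{k_i-i}\Big(\frac1{z_{i-1}}-\frac1{z_i}\Big)\quad\text{in }C^1.\tag{B5}$$

The extra term $1/\ell_1$ in $G_1$ has exponent $\phi_d(1)<\phi_d(k_d)$, so it disappears in this limit.

The limiting system vanishes at $z=(1,\dots,1)$, where its Jacobian is triangular and nonsingular. For large $R$ and either $\sigma$, it follows that $G$ has a regular zero with $z\to(1,\dots,1)$. At this zero $\log_R(p_{i-1}/p_i)\to\theta_i$, and $k_i=\lceil\theta_i/4\rceil$. Different sets $K$ thus give different zeros. As there are finitely many sets, one value of $R$ serves for all. Regularity as equilibria of Eq. (7) follows from the Schur complement computed after Eq. (C4) below.

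## Appendix C: Stability in the cascade games

A *trailing minor* of a square matrix is the determinant of a lower right square block, the whole matrix included. We first show that, for a suitable $\sigma$, all trailing minors of $M=-\partial G/\partial p$ are positive for at least half of the sets $K$.

Consider the full determinant. By Eq. (B5), for large $R$ its sign at the zero belonging to $K$ is $\sigma$ times a sign that depends only on $K$. We choose $\sigma$ so that $\det M>0$ for at least half of the sets.

The smaller trailing minors are positive for every $K$. To see this, note that for $1\le i,j\le d-1$,

$$M_{i+1,j+1}=\sum_{k=1}^N\frac{V_{ik}U_{jk}}{\ell_k^2}.\tag{C1}$$

Here $V_{ik}=(-1)^{k-i-1}R^{c_{ik}}$ and $U_{ik}=R^{4(i+1)k}$ for $k>i$, and both are zero for $k\le i$. Fix $f$ with $1\le f\le d-1$. By the Cauchy–Binet formula, the minor with $f\le i,j\le d-1$ equals

$$\sum_{\kappa_f<\dots<\kappa_{d-1}}\det(V_{i\kappa_j})\,\det(U_{i\kappa_j})\prod_{i=f}^{d-1}\ell_{\kappa_i}^{-2}.\tag{C2}$$

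Expand both determinants over permutations. By Eq. (B2), each nonzero term is $\pm(1+o(1))$ times an integer power of $R$. We show that a single positive term has the highest power.

The increments in $k$ of the exponents $c_{ik}$ and $4(i+1)k$ increase strictly with $i$. For $c_{ik}$ this holds because $4+\eta_{i+1,k}-\eta_{ik}\ge2$. Swapping an inverted pair in either permutation therefore strictly raises the sum of these exponents. For given $\kappa$, every term thus has exponent at most $\sum_i\psi_i(\kappa_i)$, where

$$\psi_i(k)=c_{ik}+4(i+1)k-2w_k.$$

Equality requires both permutations to be the identity. With $j=j(k)$, Eq. (B3) gives

$$\psi_i(k)-\psi_i(k-1)=\begin{cases}8(i-j)+\eta_{ik},&k\notin K,\\8(i+1-j)+\eta_{ik}-2\eta_{jk},&k=k_j.\end{cases}\tag{C3}$$

This is positive for $k<k_{i+1}$ and negative for $k>k_{i+1}$. At $k=k_{i+1}$ it equals $\eta_{ik}-2\eta_{i+1,k}$, which is $1$ if $k-i$ is odd and $-5$ if $k-i$ is even. Hence $\psi_i$ has a unique maximizer $\kappa_i^*$. It is the element of $\{k_{i+1}-1,k_{i+1}\}$ for which $\kappa_i^*-i$ is odd.

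We have $\kappa_i^*\le k_{i+1}\le k_{i+2}-1\le\kappa_{i+1}^*$, and consecutive maximizers have opposite parity. So the sequence $\kappa^*$ is strictly increasing and occurs in the sum (C2). Since $\kappa_i^*-i$ is odd and positive, all the entries $V_{i\kappa_i^*}$ and $U_{i\kappa_i^*}$ are positive. The unique term of highest order is therefore positive, and so is the minor for large $R$.

Fix such an $R$. We now pass to the full system (7), keeping only the zeros with $\det M>0$. We have

$$-\frac{\partial F}{\partial u}=\Gamma^{-1}M\,\frac{\partial p}{\partial u}.$$

The left factor is upper triangular and the right factor is lower triangular, both with positive diagonal. Each trailing block of the product is the product of the three trailing blocks. So $-\partial F/\partial u$ has positive trailing minors.

At an equilibrium, the Jacobian of Eq. (7) is $-\operatorname{diag}(\gamma)H$, where

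$$H=\operatorname{diag}(u,v)\begin{pmatrix}\operatorname{diag}(u_i^{-2})&\partial g/\partial v\\ \partial\ell/\partial u&\operatorname{diag}(v_k^{-2})\end{pmatrix}\tag{C4}$$

does not depend on the rates. In the second factor, the lower right block is positive diagonal. By Eq. (14), its Schur complement is $-\partial F/\partial u$. It follows that all trailing minors of $H$ are positive. Denote the minor on the indices $k,\dots,N$ by $D_k$, and put $D_{N+1}=1$.

Finally, we separate the time scales, following Fisher and Fuller [16]. We include the argument to show that the same rates work for all the equilibria. Set $\gamma_k=\rho^k$. For fixed $k$, divide row $j$ of $\operatorname{diag}(\gamma)H-\rho^k\xi I$ by $\rho^{\max(j,k)}$. As $\rho\to\infty$, the resulting determinant converges to

$$(-\xi)^{k-1}(D_k-\xi D_{k+1}).$$

This polynomial changes sign at $\xi=D_k/D_{k+1}>0$. So $\operatorname{diag}(\gamma)H$ has a real eigenvalue $\rho^k[D_k/D_{k+1}+o(1)]$ for each $k=1,\dots,N$. For large $\rho$ these eigenvalues are distinct and positive, and they make up the whole spectrum. Since finitely many equilibria are involved, one value of $\rho$ makes all of them stable.
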